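# Delay-Compensated Distributed Control of Linearized Traffic with Uncertain Wave Speed: Sharp Limits of LTI Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Qi, Mo and Krstic compensate an input delay $D$ in a linearized Aw-Rascle-Zhang (ARZ) model of congested traffic with a distributed predictor built on the exact wave speeds. We determine how far this knowledge can be relaxed within proper linear time-invariant (LTI) feedback. Both wave speeds are multiplied by an unknown constant $\lambda$. Performance is the $L_2$ gain from an in-domain acceleration disturbance to the speed on a road of length $L$. For every $D>0$ and every such controller, even with full state measurement, the loop is unstable or has gain at least $2L/(\pi\lambda c_4)$ at almost every $\lambda$, where $\lambda c_4$ is the upstream wave speed. On long roads, and for $\lambda$ in a compact interval, a controller acting only at the outlet attains this bound up to $O(\sqrt L)$. The optimal worst-case gain over a compact set of values of $\lambda$ stays bounded as $L\to\infty$ if and only if the set is porous. Finally, for scalar feedback on one Fourier mode whose frequency is known within $\pm W$, the optimal gain has order $D(WD)^{-3/2}e^{WD}$ for large $WD$.

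**Index Terms**—Delayed distributed input, traffic flow, hyperbolic PDE, adaptive cruise control (ACC), performance limitations, porous sets.

## I. Introduction

Stop-and-go waves travel upstream through congested traffic, and ACC-equipped vehicles offer a way to damp them along the entire road. Bekiaris-Liberis and Delis [2] designed a time-gap feedback that gives the speed a prescribed damping rate $k$. Qi, Mo and Krstic [1] recovered this behavior under an input delay $D$ by a three-branch backstepping transformation.

The two designs need different information. The delay-free law works whatever the wave speeds are. The predictor of [1] has Dirac kernels that read the state at $x-c_1D$ and $x+c_4D$, where $c_1$ and $c_4$ are the wave speeds. These speeds are proportional to the average vehicle length, which is known only approximately. We ask whether another compensator could damp the waves for a whole set of speeds.

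Predictors tolerate small parameter errors in finite dimensions [3] and small delay errors for reaction-diffusion equations [4]. For hyperbolic systems, arbitrarily small errors in delays or speeds can destroy stability [5], [6]. In boundary control, robustness can be restored by partial cancellation of reflections [7], by diffusion [8] (see also [9]), or by low-pass filters [10]. These works concern stability. Limits valid for all LTI controllers are known for rational plants with uncertain parameters [11] or delays [12]. Performance limits that grow with the system size are known for networks under local feedback [13].

The obstruction found here is of another kind. On long roads the plant is robustly stabilizable, and the controller may measure the whole state and act everywhere. We prove the following for proper LTI control of the linearized model.

1. Every stabilizing design has disturbance gain at least $2L/(\pi\lambda c_4)$ at almost every speed factor $\lambda$.
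2. If $\lambda$ ranges over an interval, however short, the optimal worst-case gain is attained to leading order in $L$ with no in-domain actuation.
3. The compact sets of speed factors that admit a gain bounded as $L\to\infty$ are exactly the porous sets.

The lower bound rests on one observation. At high frequency, a small change of $\lambda$ shifts the frequency seen by the plant but not the frequency seen by the controller. The closed loop therefore becomes a holomorphic function of two independent variables. A maximum principle, modeled on stability tests for multidimensional filters [14], lets us send the controller's variable to infinity, where the delay switches the controller off. The construction for porous sets resets the phase of the delay modulo $2\pi$, a device borrowed from proofs of the Beurling-Malliavin theorem [15]. Porosity plays a related role in the fractal uncertainty principle [16].

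Section II gives the model and Section III the controllers. Section IV states and proves the main theorems. Section V quantifies the affected wavelengths in a scalar problem, and Section VI concludes.

**Notation:** $\mathbb C_+=\{\operatorname{Re}s>0\}$. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L_2=L_2(0,L)$. We set
$$\mathcal H=L_2\times L_2\times\mathbb C,\qquad \mathcal U=L_2\times\mathbb C,\qquad \mathcal C=C([0,L];\mathbb C^2).$$
$H^\infty$ denotes the bounded holomorphic, possibly operator-valued, functions on $\mathbb C_+$. Signals and their Laplace transforms share the same letter.

## II. Model Description

### A. Linearized ARZ model with uncertain wave speeds

We start from the diagonal linearized system of [1, Sec. II-B], with states $(z,v)$, input $h_{\rm acc}$ and coefficients $c_1,\dots,c_7$. Put
$$a=c_1c_2=\frac1{\tau_{\rm mix}},\qquad w=\frac{c_5e^{-c_2x}z}{a\bar v},\qquad u=-\frac{c_6}{\bar v}h_{\rm acc},$$
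and write $v$ for the relative speed deviation $v/\bar v$. Then $w-v$ is the relative density deviation divided by $\bar h_{\rm mix}q_{\rm in}$.

Multiplying the vehicle length $l$ by $\lambda>0$ multiplies $c_1=\bar v$ and $c_4=l/\bar h_{\rm mix}$ by $\lambda$. It leaves $a$, $c_6/\bar v$ and $\bar h_{\rm mix}q_{\rm in}$ unchanged. From now on, $c_1,c_4>0$ are the nominal speeds. Using $c_2c_4=c_5c_7$ and $c_1c_2c_6=c_3c_5$, we obtain
$$w_t+\lambda c_1w_x=-aw+f, \tag{1}$$
$$v_t-\lambda c_4v_x=-aw+f, \tag{2}$$
$$c_1w(0,t)+c_4v(0,t)=0, \tag{3}$$
$$v_t(L,t)=-aw(L,t)+f_L(t), \tag{4}$$
with
$$f(x,t)=u(x,t-D)+d(x,t),\qquad f_L(t)=u_L(t-D).$$
Here $d$ is an acceleration disturbance, and $D>0$ is known exactly. The input $u_L$ is the command at the outlet, which also enters the norm used in [1] as a separate term. Since $u$ is an $L_2$ function of $x$, we treat $u_L$ as an independent input.

### B. Controllers and disturbance gain

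Let $P_\lambda(s):\mathcal U\to\mathcal C$ be the transfer function from $(f,f_L)$ to $(w,v)$. A *controller* is a law $(u,u_L)=K(s)(w,v)$, where $K(s):\mathcal C\to\mathcal U$ is holomorphic and bounded on some right half-plane. It may be unstable, nonlocal and space-varying, and it may use point measurements. The class contains the predictor of [1].

For large $\operatorname{Re}s$, define
$$G=e^{-sD}K,\qquad Q_\lambda=(I-GP_\lambda)^{-1}G,\qquad T_\lambda=[P_\lambda+P_\lambda Q_\lambda P_\lambda]_{vd}, \tag{5}$$
where $[\cdot]_{vd}:L_2\to L_2$ is the block from the in-domain input to $v$.

We use the usual notion of internal stability. The controller *stabilizes at* $\lambda$ if $Q_\lambda$, $P_\lambda Q_\lambda$, $Q_\lambda P_\lambda$ and $P_\lambda+P_\lambda Q_\lambda P_\lambda$ extend to $H^\infty$. In that case
$$\gamma(\lambda,K)=\|T_\lambda\|_{H^\infty}$$
is the gain from $d$ to $v$ in $L_2$ of space and time. Otherwise we set $\gamma(\lambda,K)=\infty$.

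The controller *stabilizes a set* $\Lambda$ if the four $H^\infty$ norms are bounded over $\lambda\in\Lambda$. Define
$$\gamma^*(\Lambda,L)=\inf_{K\text{ stabilizes }\Lambda}\ \sup_{\lambda\in\Lambda}\gamma(\lambda,K).$$
The controller and its stability bounds may depend on $L$.

**Remark 1.** For $D=0$, the law $u=aw-kv$ of [2], applied also at the outlet, turns (2) into $v_t-\lambda c_4v_x=-kv+d$. Its gain is at most $1/k$ for every $\lambda$ and $L$. Speed uncertainty alone therefore causes no growth of the gain with $L$.

**Definition 1.** A set $\Lambda\subset\mathbb R$ is *$\nu$-porous*, where $0<\nu\le1/2$, if every bounded interval $J$ contains an open interval of length $\nu|J|$ disjoint from $\Lambda$. It is *porous* if it is $\nu$-porous for some $\nu$.

Finite sets and the middle-third Cantor set are porous. Nondegenerate intervals and the set $\{1\}\cup\{1+1/j:j\ge1\}$ are not. Porous sets have measure zero by the Lebesgue density theorem, and scaling preserves $\nu$-porosity.

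### C. The plant at high frequency

Define
$$V^-_\zeta f(x)=\frac1{c_4}\int_x^Le^{-\zeta(r-x)/c_4}f(r)\,dr,\qquad V^+_\zeta f(x)=\frac1{c_1}\int_0^xe^{-\zeta(x-r)/c_1}f(r)\,dr .$$
The integration operator on $L_2(0,1)$ has norm $2/\pi$ [17]. Comparing kernels gives
$$\|V^-_\zeta\|_{L_2\to L_2}\le\frac{2L}{\pi c_4}\qquad(\operatorname{Re}\zeta\ge0). \tag{6}$$
Equality holds for $\operatorname{Re}\zeta=0$, because $V^-_\zeta$ is then unitarily equivalent to $V^-_0$.

Let $\Pi_\lambda(\zeta):\mathcal U\to\mathcal C$ map $(f,f_L)$ to the pair
$$v=\lambda^{-1}V^-_\zeta f,\qquad w=\lambda^{-1}V^+_{\zeta+a/\lambda}f-\frac{c_4}{c_1}v(0)e^{-(\zeta+a/\lambda)x/c_1}.$$
The plant operator on $\mathcal H$ is
$$A_\lambda(w,v,X)=(-\lambda c_1w'-aw,\ \lambda c_4v'-aw,\ -aw(L)),$$
defined for $w,v\in H^1(0,L)$ satisfying (3) and $v(L)=X$.

**Lemma 1.** Fix $L$ and $0<\lambda_-\le\lambda_+$. The following hold uniformly for $\lambda\in[\lambda_-,\lambda_+]$.

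(a) $\Pi_\lambda(\zeta)$ is entire in $\zeta$. For $\operatorname{Re}\zeta\ge0$ it is bounded and Lipschitz in $(\lambda,\zeta)$, and it tends to zero as $\operatorname{Re}\zeta\to\infty$.

(b) There are $\Omega_0$ and $C$ such that, for $\operatorname{Re}s\ge0$ and $|s|\ge\Omega_0$, the inverse $(s-A_\lambda)^{-1}$ exists, is holomorphic, has norm at most $C$ from $\mathcal H$ to $\mathcal C$, and
$$\|P_\lambda(s)-\Pi_\lambda(s/\lambda)\|\le C/|s|.$$

Appendix A contains the proof.

## III. Control Design

Let $\Lambda\subset(0,\infty)$ be compact and nonempty, with minimum $\lambda_-$ and maximum $\lambda_+$. Put
$$b=c_1+c_4,\qquad\beta=ac_4/b,\qquad\mu=\lambda/\lambda_+,\qquad\mu_0=\lambda_-/\lambda_+ .$$

### A. Cascade transformation

We work with (1)–(4) in the Laplace domain, with $\operatorname{Re}s\ge0$. Introduce
$$n(x)=\frac a{\lambda b}\int_0^x(v-w)\,dr,\qquad y=v+n .$$
Up to a constant factor, $n(x)$ is the deviation of the number of vehicles on $[0,x]$. Subtracting (1) from (2), integrating, and using (3) gives
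$$sn=\beta v+(a-\beta)w. \tag{7}$$
Hence $sn+\lambda c_1n'=av$ and $sn-\lambda c_4n'=aw$. The second identity and (2) yield a pure transport equation:
$$sy-\lambda c_4y'=f,\qquad y(0)=v(0). \tag{8}$$
The first identity yields
$$a\operatorname{Re}\langle v,n\rangle=(\operatorname{Re}s)\|n\|^2+\tfrac12\lambda c_1|n(L)|^2\ge0 .$$

The controller cannot form $n$, since $\lambda$ is unknown. It can form
$$m(x)=\frac a{\lambda_+b}\int_0^x(v-w)\,dr=\mu n(x).$$
Expanding the inner products and using $\operatorname{Re}\langle v,n\rangle\ge0$, we get
$$\|v\|^2+\|n\|^2\le\|y\|^2,\qquad\|v+m\|\le\|y\|,\qquad\operatorname{Re}\langle v+m,y\rangle\ge\mu_0\|y\|^2. \tag{9}$$

### B. A delay-compensating filter for porous sets

The next lemma gives a filter that contains the delay but is close to the identity on a prescribed porous set of frequencies.

**Lemma 2.** Given $\nu,D,\eta>0$, there are $C,\theta>0$ with the following property. For every $\nu$-porous $E\subset\mathbb R$ there is a holomorphic function $g$ on $\operatorname{Re}s>-\theta$ such that
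$$|e^{sD}g(s)|+|g'(s)|\le C,\qquad |g(i\omega)-1|\le\eta\quad(\omega\in E).$$

The filter is constructed in Appendix B.

Suppose that $\Lambda$ is $\nu$-porous, and let $h>0$. For $\xi\in[jh,(j+1)h)$ with $j=0,1,\dots$, let $g(s,\xi)$ be the filter for $E=jhc_4\Lambda$ and $\eta=\mu_0/4$. All these sets are $\nu$-porous, so the constants do not depend on $j$ or $h$. For $\xi<0$ set $g(s,\xi)=\overline{g(\bar s,-\xi)}$. If $h$ is small, then
$$|g(s,\xi)-1|\le\frac{\mu_0}2+C\min\{1,|s-i\lambda c_4\xi|\} \tag{10}$$
for all $\lambda\in\Lambda$, $\xi\in\mathbb R$ and $\operatorname{Re}s\ge0$.

Let $S(s):L_2\to L_2$ extend a function by zero to $\mathbb R$, apply the Fourier multiplier $g(s,\cdot)$, and restrict the result to $(0,L)$. Then $e^{sD}S(s)$ is holomorphic and bounded on $\operatorname{Re}s>-\theta$, independently of $L$.

### C. Control law

With $\varepsilon=1/(8D)$ and a gain $\kappa\ge0$, set
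$$u=-\kappa\,e^{sD}S(s)(v+m),\qquad u_L=-\varepsilon v(L)-\frac{\varepsilon^2}\beta m(L). \tag{11}$$
This controller is causal, stable, real and independent of $\lambda$. For $\kappa=0$ it acts only at the outlet and is defined without any porosity assumption.

## IV. Stability and Gain Analysis

The main results are the following two theorems.

**Theorem 1.** Let $D,L>0$ and let $K$ be any controller in the sense of Section II-B. Then
$$\gamma(\lambda,K)\ge\frac{2L}{\pi\lambda c_4}$$
for all $\lambda>0$ outside a countable union of porous sets. In particular, the bound holds for almost every $\lambda$.

**Theorem 2.** Let $D>0$ and let $\Lambda\subset(0,\infty)$ be compact and nonempty, with minimum $\lambda_-$ and maximum $\lambda_+$. There are constants $C$ and $L_0$, independent of $L$, such that the following hold.

(i) If $\Lambda$ is not porous, then $\gamma^*(\Lambda,L)\ge2L/(\pi\lambda_+c_4)$ for all $L>0$.

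(ii) If $\Lambda$ is porous, then $\gamma^*(\Lambda,L)\le C$ for all $L\ge L_0$.

(iii) If $\Lambda=[\lambda_-,\lambda_+]$ with $\lambda_-<\lambda_+$, then for $L\ge L_0$
$$\frac{2L}{\pi\lambda_-c_4}\le\gamma^*(\Lambda,L)\le\frac{2L}{\pi\lambda_-c_4}+C\sqrt L,$$
and the upper bound is achieved with $u\equiv0$.

We first prove the lower bound for sets that are not porous. We then estimate the closed loop under (11) and combine the two parts.

### A. The lower bound

Let
$$\Sigma=\{(\sigma,\zeta):\operatorname{Re}\sigma=\operatorname{Re}\zeta>0\},\qquad\mathcal D_\delta=\{(\sigma,\zeta):\operatorname{Re}\sigma\ge\delta,\ \operatorname{Re}\zeta\ge\delta\}.$$
Suppose that a Banach-valued function $F$ is holomorphic near $\mathcal D_\delta$ and bounded on it, with $\delta>0$. The half-plane maximum principle, applied in each variable in turn, gives
$$\sup_{\mathcal D_\delta}\|F\|\le\sup_{\operatorname{Re}\sigma=\operatorname{Re}\zeta=\delta}\|F\|. \tag{12}$$
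The set on the right lies in $\Sigma$.

**Lemma 3.** Let $M$ be bounded and holomorphic on $\mathbb C_+^2$, with values in a unital Banach algebra. Suppose that $\|M-I\|\le1/2$ on some $\mathcal D_{\delta_0}$, and that $M$ is invertible on $\Sigma$ with $\|M^{-1}\|\le N$ there. Then $M$ is invertible on all of $\mathbb C_+^2$, with the same bound.

*Proof.* Let $\Delta$ be the set of $\delta>0$ such that $M^{-1}$ exists and is bounded on $\mathcal D_\delta$. It contains $\delta_0$. By (12), $\|M^{-1}\|\le N$ on $\mathcal D_\delta$ whenever $\delta\in\Delta$.

Suppose that $\delta_*=\inf\Delta>0$. By Cauchy's estimates, $M$ is Lipschitz on $\mathcal D_{\delta_*/2}$. Take $\delta\in\Delta$ and $\delta'<\delta_*$, both close to $\delta_*$. Each value of $M$ on $\mathcal D_{\delta'}$ is then within $1/(2N)$ of a value on $\mathcal D_\delta$. A Neumann series gives $\delta'\in\Delta$, a contradiction. ∎

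**Lemma 4.** Let $\Lambda\subset[\lambda_-,\lambda_+]$ be any set that is not porous, where $\lambda_->0$. Suppose that a controller satisfies $\|Q_\lambda\|_{H^\infty}\le N$ and $\|T_\lambda\|_{H^\infty}\le\gamma$ for all $\lambda\in\Lambda$. Then $\gamma\ge2L/(\pi\lambda_+c_4)$.

*Proof.* *Step 1: magnifying $\Lambda$.* For each $j\ge2$ there is an interval $J_j$ such that $\Lambda$ meets every open subinterval of length $j^{-3}|J_j|$. Necessarily $|J_j|\le2\lambda_+$. Choose $\lambda_j\in\Lambda$ within $j^{-3}|J_j|$ of the midpoint, and put $\Omega_j=j^2/|J_j|\to\infty$.

Fix $t\in\mathbb R$. For large $j$, the point $\lambda_j/(1+t/\Omega_j)$ lies in $J_j$, so it is within $1/(j\Omega_j)$ of $\Lambda$. Hence there are $\lambda_j^t\in\Lambda$, with $\lambda_j^0=\lambda_j$, such that
$$\Omega_j\left(\lambda_j/\lambda_j^t-1\right)\to t. \tag{13}$$

*Step 2: comparing two closed loops.* Let $\lambda,\lambda'\in\Lambda$ and $E=P_\lambda-P_{\lambda'}$. For large $\operatorname{Re}s$, (5) gives
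$$Q_\lambda-Q_{\lambda'}=Q_{\lambda'}EQ_\lambda=Q_\lambda EQ_{\lambda'}.$$
By analytic continuation, these identities and the formula for $T_\lambda$ in (5) hold on the connected set $\{s\in\mathbb C_+:|s|>\Omega_0\}$. There they imply
$$(I-Q_{\lambda'}E)^{-1}=I+Q_\lambda E,\qquad Q_\lambda=(I-Q_{\lambda'}E)^{-1}Q_{\lambda'}. \tag{14}$$

*Step 3: separating the variables.* Write $[\![X_j]\!]$ for the class of a bounded sequence of operators modulo sequences that tend to zero in norm. With the norm $\limsup_j\|X_j\|$, these classes form Banach spaces, and products are taken termwise. The classes of operators on $\mathcal U$ form a unital Banach algebra. Define
$$\mathbf Q(\sigma)=[\![Q_{\lambda_j}(i\Omega_j+\sigma)]\!],\qquad\mathbf\Pi(\zeta)=[\![\Pi_{\lambda_j}((i\Omega_j+\zeta)/\lambda_j)]\!].$$
Both functions are bounded on $\mathbb C_+$. They are holomorphic because Cauchy's estimates hold uniformly in $j$.

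By (13), $\lambda_j^t-\lambda_j\to0$ and
$$\frac{i\Omega_j+\sigma}{\lambda_j^t}=\frac{i\Omega_j+\sigma+it}{\lambda_j}+o(1).$$
Lemma 1 therefore gives
$$[\![P_{\lambda_j^t}(i\Omega_j+\sigma)]\!]=\mathbf\Pi(\sigma+it)\qquad(\sigma\in\mathbb C_+,\ t\in\mathbb R). \tag{15}$$

Consider
$$M(\sigma,\zeta)=I-\mathbf Q(\sigma)\big(\mathbf\Pi(\zeta)-\mathbf\Pi(\sigma)\big).$$
Every point of $\Sigma$ has the form $(\sigma,\sigma+it)$. Apply (14) with $\lambda=\lambda_j^t$ and $\lambda'=\lambda_j$, and use (15). This shows that $M$ is invertible on $\Sigma$, with $\|M^{-1}\|\le1+2N\sup\|\mathbf\Pi\|$. By Lemma 1(a), $\|M-I\|\le1/2$ on $\mathcal D_{\delta_0}$ for large $\delta_0$. Lemma 3 now shows that $M^{-1}$ exists and is bounded on $\mathbb C_+^2$.

*Step 4: removing the controller.* The function
$$\mathbf T(\sigma,\zeta)=\big[\mathbf\Pi(\zeta)+\mathbf\Pi(\zeta)M(\sigma,\zeta)^{-1}\mathbf Q(\sigma)\mathbf\Pi(\zeta)\big]_{vd}$$
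is bounded and holomorphic on $\mathbb C_+^2$. By (14) and (15),
$$\mathbf T(\sigma,\sigma+it)=[\![T_{\lambda_j^t}(i\Omega_j+\sigma)]\!].$$
Thus $\|\mathbf T\|\le\gamma$ on $\Sigma$, and by (12) on all of $\mathbb C_+^2$.

For large real $\sigma$, (5) gives $\|\mathbf Q(\sigma)\|\le Ce^{-D\sigma}$. This is the only place where the delay is used. Letting $\sigma\to+\infty$ with $\zeta$ fixed, we obtain
$$\limsup_j\ \lambda_j^{-1}\big\|V^-_{(i\Omega_j+\zeta)/\lambda_j}\big\|\le\gamma .$$
Finally, let $\zeta\to0$. The uniform Lipschitz bound of Lemma 1(a) and the equality case of (6) give the claim. ∎

### B. The closed loop under (11)

**Lemma 5.** Let $\Lambda$ be as in Section III. There are $C$ and $L_0$, independent of $L$, such that for $L\ge L_0$:

(a) The law (11) with $\kappa=0$ stabilizes $\Lambda$, and $\gamma(\lambda,K)\le2L/(\pi\lambda c_4)+C\sqrt L$ on $\Lambda$.

(b) If $\Lambda$ is porous, the law (11) with a suitable $\kappa>0$, independent of $L$, stabilizes $\Lambda$, and $\gamma(\lambda,K)\le C$ on $\Lambda$.

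*Proof.* Add a disturbance $d_L$ to $f_L$, and put $\bar d=\|d\|+|d_L|$. Consider an $H^1$ solution of the transformed closed-loop equations at a point $s$ with $\operatorname{Re}s\ge0$. In Steps 1–3, the constants $C$ do not depend on $s$, $\lambda$, $\kappa$ or $L$.

*Step 1: the outlet.* By (4), (7) and (11),
$$\begin{pmatrix}s+\varepsilon e^{-sD}&\varepsilon^2\mu e^{-sD}/\beta\\-\beta&s\end{pmatrix}\begin{pmatrix}v(L)\\n(L)\end{pmatrix}=\begin{pmatrix}d_L-aw(L)\\(a-\beta)w(L)\end{pmatrix}.$$
The determinant is $\chi=s^2+e^{-sD}(\varepsilon s+\varepsilon^2\mu)$. We compare it with the Hurwitz polynomial $\chi_0=s^2+\varepsilon s+\varepsilon^2\mu$.

Since $\operatorname{Re}(\chi_0/s)\ge\varepsilon$, we have $\varepsilon|s|\le|\chi_0|$. Treating $|s|\le\varepsilon$ and $|s|\ge\varepsilon$ separately then gives $|s|^2\le3|\chi_0|$. Using $|e^{-sD}-1|\le D|s|$, we obtain
$$|\chi-\chi_0|\le\varepsilon D\,(|s|^2+\varepsilon|s|)\le\tfrac12|\chi_0| .$$
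Hence $|\chi|\ge(1+|s|^2)/C$, uniformly for $\mu\in[\mu_0,1]$, and the matrix has a uniformly bounded inverse.

Put $e_L=e^{-aL/(\lambda_+c_1)}$. Integrating (1) from the inlet gives $|w(L)|\le C(\|f\|+e_L|y(0)|)$. Therefore
$$|y(L)|\le|v(L)|+|n(L)|\le C\big(\|f\|+\bar d+e_L|y(0)|\big). \tag{16}$$

*Step 2: the case $\kappa=0$.* Here $f=d$, and (8) gives
$$y=\lambda^{-1}V^-_{s/\lambda}d+y(L)e^{-s(L-x)/(\lambda c_4)} .$$
Thus $|y(0)|\le C\sqrt L\,\bar d+|y(L)|$. For large $L$, (16) then gives $|y(L)|\le C\bar d$. By (6) and (9),
$$\|v\|\le\|y\|\le\Big(\frac{2L}{\pi\lambda c_4}+C\sqrt L\Big)\bar d. \tag{17}$$

*Step 3: the porous case.* Now $f=-\kappa S(s)(v+m)+d$. By (9) and (16),
$$\|f\|+|y(L)|\le C\big(\kappa\|y\|+\bar d+e_L|y(0)|\big). \tag{18}$$

Let $\hat y(\xi)=\int_0^Le^{-i\xi x}y\,dx$, and define $\hat f$ in the same way. From (8),
$$(s-i\lambda c_4\xi)\hat y=\hat f+\lambda c_4\big(y(L)e^{-i\xi L}-y(0)\big).$$
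Write $r=|s-i\lambda c_4\xi|$. Combining this identity with (10) gives
$$|g(s,\xi)-1|\,|\hat y|\le\frac{\mu_0}2|\hat y|+C\min\{1,1/r\}\big(|\hat f|+|y(0)|+|y(L)|\big).$$
The function $\min\{1,1/r\}$ is uniformly bounded in $L_2(d\xi)$. Plancherel's theorem gives
$$\|(S(s)^*-I)y\|\le\frac{\mu_0}2\|y\|+C\big(\|f\|+|y(0)|+|y(L)|\big).$$
Together with (9) and (18), this implies
$$\operatorname{Re}\langle S(s)(v+m),y\rangle\ge\frac{\mu_0}2\|y\|^2-C\|y\|\big(\kappa\|y\|+\bar d+|y(0)|\big). \tag{19}$$

Taking the inner product of (8) with $y$ gives
$$\tfrac12\lambda c_4\big(|y(0)|^2-|y(L)|^2\big)\le\operatorname{Re}\langle f,y\rangle .$$
Insert (18) and (19), and apply Young's inequality to the terms $\kappa\|y\||y(0)|$ and $\kappa\|y\|\bar d$. The result is
$$\frac{\kappa\mu_0}2\|y\|^2+\frac{\lambda c_4}4|y(0)|^2\le C\big(\kappa^2\|y\|^2+e_L^2|y(0)|^2+\bar d^{\,2}\big)+\bar d\,\|y\| .$$
Choose $\kappa>0$ with $C\kappa\le\mu_0/4$, and $L_0$ with $Ce_{L_0}^2\le\lambda_-c_4/8$. For $L\ge L_0$ we get
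$$\|v\|\le\|y\|\le C'\bar d,\qquad|y(0)|\le C'\bar d, \tag{20}$$
where $C'$ is independent of $s$, $\lambda$ and $L$.

*Step 4: internal stability.* For the law (11), $G(s)$ is a bounded operator from $\mathcal H$ to $\mathcal U$. With $B(f,f_L)=(f,f,f_L)$, the closed-loop operator is
$$s-A_\lambda-BG(s). \tag{21}$$
By Lemma 1 and the compact embedding $H^1\subset L_2$, the operator $A_\lambda$ has compact resolvent. Hence (21) is Fredholm of index zero.

If $\bar d=0$, then (17) or (20) gives $y=0$. By (9), $v=n=0$, and so $w=0$. Thus (21) is invertible for $\operatorname{Re}s\ge0$, and its inverse is holomorphic.

Steps 1–3 bound $\|f\|$, $|f_L|$, $|v(0)|$ and $|v(L)|$ by multiples of $\bar d$, uniformly in $s$ and $\lambda$. Formulas (22) and (23) in Appendix A then bound $(w,v)$ in $\mathcal C$. Therefore $I+Q_\lambda P_\lambda$ and $P_\lambda+P_\lambda Q_\lambda P_\lambda$ are bounded in $H^\infty$ uniformly over $\Lambda$. Multiplying them on the right by $G\in H^\infty$ gives $Q_\lambda$ and $P_\lambda Q_\lambda$. The gain bounds are (17) and (20). ∎

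### C. Proofs of the main theorems

*Proof of Theorem 1.* Take rationals $0<\lambda_-<\lambda_+$ and $\gamma<2L/(\pi\lambda_+c_4)$, and an integer $N$. By Lemma 4, the set
$$\{\lambda\in[\lambda_-,\lambda_+]:\ \gamma(\lambda,K)\le\gamma,\ \|Q_\lambda\|_{H^\infty}\le N\}$$
is porous. Every $\lambda$ that violates the theorem belongs to one of these countably many sets. ∎

*Proof of Theorem 2.* Part (i) follows from Lemma 4, and part (ii) from Lemma 5(b). In part (iii), the upper bound follows from Lemma 5(a). The lower bound holds because, for each controller, Theorem 1 applies at points of $\Lambda$ arbitrarily close to $\lambda_-$. ∎

**Remark 2.** Theorem 1 applies to the predictor of [1] for every $k$, and to every filtered or retuned version of it that remains proper and LTI. With the values $L=1000$ m and $c_4\approx3.6$ m/s used there, the lower bound is about $177$ s near $\lambda=1$. The delay-free gain for $k=0.1\ \mathrm{s}^{-1}$ is at most $10$ s.

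## V. The Affected Wavelengths

The proof of Theorem 1 uses arbitrarily high frequencies. To see where the obstruction begins, consider the transport equation (8) alone on an unbounded road, with $y$ measured and $\lambda\in[\lambda_-,\lambda_+]$. The mode $e^{i\xi x}$ has frequency $\lambda c_4\xi$, which is known within $\pm W$, where
$$W=\tfrac12(\lambda_+-\lambda_-)c_4|\xi| .$$
After shifting $s$ to the center frequency, the best worst-case gain under scalar feedback on this mode is
$$\Gamma(W)=\inf_K\ \sup_{|\omega|\le W}\left\|\frac1{s-i\omega+e^{-sD}K(s)}\right\|_{H^\infty}.$$
Here $K$ ranges over the complex-valued functions that are holomorphic and bounded on some right half-plane.

**Theorem 3.** There is an absolute constant $C$ such that, whenever $WD\ge C$,
$$\frac1C\,\frac{D\,e^{WD}}{(WD)^{3/2}}\le\Gamma(W)\le C\,\frac{D\,e^{WD}}{(WD)^{3/2}} .$$

The proof is in Appendix C. Thus each mode can be robustly stabilized, but its optimal gain grows exponentially with the wavenumber.

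For a $\pm10\%$ error in $c_4=3.6$ m/s, the scale $WD=1$ corresponds to a wavelength of about $9$ m when $D=4$ s, and about $136$ m when $D=60$ s. The first figure is comparable to the vehicle spacing. For such short delays, Theorems 1 and 2 mainly limit what can be guaranteed for the PDE model. For longer delays, the scale reaches wavelengths that the model is meant to describe.

## VI. Conclusion

For the linearized model of [1] under proper LTI feedback, a disturbance gain that stays bounded on long roads is achievable for every compact porous set of speeds, and for no other compact set. For an interval of speeds, the optimal gain is $2L/(\pi\lambda_-c_4)+O(\sqrt L)$, and delayed in-domain actuation does not improve the leading term.

The lower bounds do not cover adaptive or time-varying controllers, or models with diffusion. Theorem 3 covers only feedback of the scalar $y$. Whether the same exponential order holds when both states are fed back remains open.

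## Appendix A: Proof of Lemma 1

Part (a) follows from the explicit kernels. They and their first derivatives in $(\lambda,\zeta)$ are bounded for $\operatorname{Re}\zeta\ge0$. The Cauchy-Schwarz inequality gives $\|\Pi_\lambda(\zeta)\|\le C(\operatorname{Re}\zeta)^{-1/2}$.

For (b), let $g=(g_1,g_2,g_3)\in\mathcal H$. The equation $(s-A_\lambda)(w,v,X)=g$ is equivalent to
$$w=\lambda^{-1}V^+_{(s+a)/\lambda}g_1-\frac{c_4}{c_1}v_0\,e^{-(s+a)x/(\lambda c_1)}, \tag{22}$$
$$v=\lambda^{-1}V^-_{s/\lambda}(g_2-aw)+Xe^{-s(L-x)/(\lambda c_4)}, \tag{23}$$
together with $sX=g_3-aw(L)$ and $v_0=v(0)$.

First regard $v_0$ as a free parameter. Then $\sup|w|\le C(\|g\|+|v_0|)$, and
$$sw-\lambda c_4w'=\frac{(c_1+c_4)s+ac_4}{c_1}\,w-\frac{c_4}{c_1}g_1 .$$
Apply $\lambda^{-1}V^-_{s/\lambda}$ to this identity. The left side becomes $w-w(L)e^{-s(L-x)/(\lambda c_4)}$, so
$$\sup|V^-_{s/\lambda}w|\le C(\|g\|+|v_0|)/|s| .$$
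The same bound holds for $|X|$. By (23),
$$\sup\big|v-\lambda^{-1}V^-_{s/\lambda}g_2\big|\le C(\|g\|+|v_0|)/|s| .$$
For large $|s|$, the scalar affine equation $v_0=v(0)$ therefore has a unique solution. This solution is holomorphic in $s$ and satisfies $|v_0|\le C\|g\|$, which proves the resolvent bound. Taking $g=(f,f,f_L)$ and substituting in (22) gives the estimate for $P_\lambda$. ∎

## Appendix B: Proof of Lemma 2

All constants below depend only on $\nu$, $D$ and $\eta$.

In each interval $[j,j+1]$, $j\in\mathbb Z$, choose an open gap $J_j$ of length $\nu$ disjoint from $E$. Between $J_j$ and $J_{j+1}$ set
$$\phi(\omega)=D\omega-2\pi\lfloor Dj/2\pi\rfloor .$$
Across each gap, join the two adjacent affine functions with a translate of a fixed smooth cutoff. Then add a multiple of a fixed bump, translated into $J_j$, so that $\int_j^{j+1}\phi=0$. The functions $\phi$, $\phi'$, $\phi''$ and $\int_0^\omega\phi$ are bounded by a constant, and $\phi(\omega)-D\omega\in2\pi\mathbb Z$ on $E$.

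For $s\in\mathbb C_+$ define the improper integral
$$H(s)=\frac i\pi\int_{\mathbb R}\frac{\phi(\omega)}{s-i\omega}\,d\omega .$$
Write $s=\sigma+it$ and split the integral into three parts.

- The part over $|\omega-t|\ge1$ converges and is bounded, by integration by parts against the bounded primitive of $\phi$.
- On $|\omega-t|\le1$, the contribution of $\phi(\omega)-\phi(t)$ is bounded because $\phi'$ is bounded.
- On the same interval, the constant $\phi(t)$ contributes $(2i/\pi)\phi(t)\arctan(1/\sigma)$.

Hence $|H|\le C_0$. The same argument bounds $H'(s)=\pi^{-1}\int\phi'(\omega)(s-i\omega)^{-1}d\omega$, so $H$ is Lipschitz up to the imaginary axis. Its imaginary part is the Poisson integral of $\phi$, so $\operatorname{Im}H(i\omega)=\phi(\omega)$.

Put $g_0(s)=\exp(H(s)-sD-C_0)$. Then $|e^{sD}g_0|\le1$, the derivative $g_0'$ is bounded, and
$$g_0(i\omega)\in[e^{-2C_0},1]\qquad(\omega\in E).$$
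Choose a positive integer $r$ with $(1-e^{-2C_0})^r\le\eta/2$, and set $g_1=1-(1-g_0)^r$. This is a polynomial in $g_0$ without constant term, so $e^{sD}g_1$ and $g_1'$ are bounded. Moreover $|g_1(i\omega)-1|\le\eta/2$ on $E$. For small $\theta>0$, the function $g(s)=g_1(s+\theta)$ has the required properties. ∎

## Appendix C: Proof of Theorem 3

*Lower bound.* Following the method of [11], we map the omitted set conformally. On the complement of the segment $[-iW,iW]$, let $p(s)=\sqrt{s^2+W^2}$ with $p\sim s$ at infinity, and let $\varphi=W/(s+p)$. The function $\varphi$ maps this complement, including $\infty$, onto the unit disc. It satisfies
$$s=\tfrac W2(\varphi^{-1}-\varphi),\qquad p-s=W\varphi .$$

Suppose that $K$ achieves the gain $1/\vartheta$. Then $F=s+e^{-sD}K$ extends meromorphically to $\mathbb C_+$ and stays at distance at least $\vartheta$ from the segment. The level curve $|\varphi|=\varrho$ is an ellipse lying within distance $\frac W2(\varrho^{-1}-\varrho)$ of the segment. Hence $\psi=\varphi\circ F$ is holomorphic on $\mathbb C_+$, and
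$$|\psi|\le r,\qquad\text{where }r\in(0,1)\text{ solves }\ \tfrac W2(r^{-1}-r)=\vartheta .$$

We have $|\psi-\varphi|\le2$ on $\mathbb C_+$, and $\psi-\varphi=O(e^{-D\operatorname{Re}s})$ for large $\operatorname{Re}s$. Since $p-s$ is bounded, $e^{Dp}(\psi-\varphi)\in H^\infty$. Consequently
$$q=\Big(1-\frac\psi\varphi\Big)\frac{e^{Dp}}{(p+W)^3}$$
is holomorphic and $O((1+|s|)^{-2})$ on $\mathbb C_+$. Its boundary values therefore satisfy $\int_{\mathbb R}q(it)\,dt=0$.

For $|t|>W$, $p$ is imaginary, $|p+W|=|t|$ and $|\varphi|^{-1}\le2|t|/W$. Thus $|q|\le3/(Wt^2)$.

For $|t|<W$, $p=\sqrt{W^2-t^2}\ge W-t^2/W$ and $|\varphi|=1$. Thus $\operatorname{Re}q\ge(1-r)e^{Dp}/(2W)^3$.

For $WD\ge1$, comparing the two parts of the integral gives
$$\frac{(1-r)\,e^{WD}}{8W^3}\sqrt{\frac WD}\le\frac6{W^2}.$$
So $1-r\le48\sqrt{WD}\,e^{-WD}$. For large $WD$ we have $r\ge1/2$, and hence
$$\vartheta\le2W(1-r)\le96\,W\sqrt{WD}\,e^{-WD}.$$

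*Upper bound.* Now set
$$W_1=W+1/D,\qquad p=\sqrt{s^2+W_1^2},\qquad A=e^{W_1D}/\sqrt{W_1D}.$$
We use the factor $e^{-Dp}$, familiar from evanescent waveguides. It contains the delay but has no phase lag for $s=it$ with $|t|<W_1$.

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-0.9,0.9]$ and is supported in $[-0.95,0.95]$. Define
$$H(s)=A+\frac1\pi\int\frac{\chi(t/W_1)e^{Dp(it)}}{s-it}\,dt,\qquad G(s)=\epsilon\,\frac{W_1}A\,\frac{p^2e^{-Dp}}{(p+W_1)^2}\,H(s),$$
where $\epsilon>0$ is a small absolute constant. The density is smooth and compactly supported, so $K=e^{sD}G$ belongs to $H^\infty$ and is continuous up to the imaginary axis. We estimate $G$ on two ranges, for large $WD$.

First let $|t|\le W+1/(2D)$. Then $p(it)$ is real, $p^2\ge W_1/(2D)$, and
$$\operatorname{Re}G(it)=\epsilon\,\frac{W_1}A\,\frac{p^2}{(p+W_1)^2}\big(\chi(t/W_1)+Ae^{-Dp}\big)\ge\frac{\epsilon W_1}{9A}.$$
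Indeed, if $p\ge W_1/2$, then $\chi=1$ and $p^2/(p+W_1)^2\ge1/9$. If $p<W_1/2$, the product of the last two factors is at least $e^{W_1D/2}/(8(W_1D)^{3/2})\ge1/9$.

Next let $|t|\ge W+1/(2D)$, so that $|t|\ge0.96W_1$. On the support of the density we have $p(i\tau)\le W_1-\tau^2/(2W_1)$, so its mass is at most $\sqrt{2\pi}AW_1$. Hence $|H(it)|\le CA$. Also $|e^{-Dp}|\le1$ and
$$\frac{|p|^2}{|p+W_1|^2}\le\frac{2\,\big||t|-W_1\big|}{W_1}\le\frac{2(|t|-W)}{W_1}.$$
For small $\epsilon$ it follows that $|G(it)|\le(|t|-W)/2$.

Fix $|\omega|\le W$. At each point of the imaginary axis, $s-i\omega+G(s)$ has real part at least $\epsilon W_1/(9A)$ or imaginary part of modulus at least $1/(4D)$. It therefore avoids $(-\infty,0]$ on the axis. It also avoids this half-line on large right semicircles, because $G$ is bounded. By the argument principle it has no zeros in $\mathbb C_+$. The maximum principle now gives
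$$\Gamma(W)\le\max\Big\{\frac{9A}{\epsilon W_1},\,4D\Big\}\le C\,\frac{D\,e^{WD}}{(WD)^{3/2}} .\qquad∎$$
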